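# Decay Rate Limits for a Quadrotor UAV with a Partially Measured Multi-Link Cable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound how fast a hovering quadrotor can stabilize a suspended cable when only part of the cable is measured. The cable is an undamped chain of $n$ links with point masses. For the model linearized in a vertical plane, let a linear controller have an even number $r$ of internal states and measure the vehicle and any $k$ links. Put $P=(k+1)(r+1)$. For all masses, lengths and gains, the decay rate is at most $\bar\omega\tan\frac{\pi P}{2n+2+r}$ whenever the angle is below $\pi/2$, where $\bar\omega$ is the highest natural frequency of the chain. For static feedback with $1\le k<n$, the factor $k+1$ cannot be replaced by $k+\frac12$. For a uniform cable of length $L$, we show that the best rate is of order $P\sqrt{g/L}$ if $k\ge2$ and $P$ lies between a constant and $n/2$. The constants depend only on the ratio of payload mass to cable mass. If this ratio is positive, $n$ must be large in terms of $P$. Both results extend locally to the nonlinear quadrotor, the upper bound under a mirror symmetry assumption.

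## 1. Introduction

Goodarzi, Lee and Lee [1] model a flexible cable under a quadrotor as a chain of arbitrarily many links. Building on [2], they stabilize the hanging equilibrium by feeding back the direction and angular velocity of every link. With all of these measurements, any decay rate can be assigned. A cable is difficult to instrument, however, and the experiment in [1] treats it as a single link. This raises the question of how much speed must be given up when only a few links are measured.

Earlier work on cables does not answer this question. The link model is differentially flat [3]. A continuous chain with a payload can be exponentially stabilized by four gains at the suspension point [4], without assignment of the rate. Krstic [5] recently assigned an arbitrary rate to the continuous chain without a payload, using the entire distributed state.

In the theory of output feedback, dimension conditions tell when all poles of a generic plant can be placed [6], but not what rate remains possible otherwise. Optimal rates are known in special cases. Henrion and Overton [7] treat two masses joined by a spring, and Blondel et al. [8] treat closed-loop polynomials subject to one affine constraint. Static feedback from $k$ links leaves $2(n-k)$ constraints.

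This paper gives a limit for every chain, every placement of the sensors and every size of the gains. With $N=2n+2+r$, a decay rate $\alpha$ in the planar linearized model requires
$$
(k+1)(r+1)\ \ge\ \frac{N}{\pi}\arctan\frac{\alpha}{\bar\omega}.
$$
For static feedback, this is sharp to within half a link over the class of all chains. For a uniform cable, in the range stated in the abstract, a construction attains it up to a constant factor. Thus a prescribed rate can be reached with a number of sensors that does not grow with $n$, and sensors and controller states can be traded against each other multiplicatively. The constructed gains may depend on $n$. No uniform bound on the overshoot or the region of attraction is claimed.

The limit combines the classical Hermite–Biehler phase argument with Obrechkoff's rule of signs for orthogonal polynomials [9]. The construction shifts the spectral parameter, which is also what the transformation in [5] does for the continuous chain. Here the shift is generated by the differentiation formulas of the Laguerre polynomials [10]. The main work is to extend it to a chain with a payload and to replace it by a feedback that uses only a few links.

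Section 2 describes the model. Section 3 treats the simplified model, in which the thrust vector is the input, and Section 4 restores the attitude dynamics. Section 5 evaluates the bounds. Proofs are in the Appendix.

## 2. Dynamic Model of a Quadrotor with a Multi-Link Cable

### 2.1 Equations of motion

We use the model of [1] without disturbances. The quadrotor has mass $m_0$, inertia $J$, position $x$, attitude $R\in\mathsf{SO}(3)$ and angular velocity $\Omega$. Its inputs are the thrust $f$ and the moment $M$. Link $i$, counted from the vehicle, has length $l_i>0$, direction $q_i\in\mathsf S^2$, angular velocity $\omega_i$, and a mass $m_i>0$ at its outer end. Gravity acts along $e_3$.

With $x_i=x+\sum_{a\le i}l_aq_a$ and $x_0=x$, the equations are
$$
\begin{gathered}
\sum_{a=0}^n m_a(\ddot x_a-ge_3)=-fRe_3,\qquad q_i\times\sum_{a=i}^n m_a(\ddot x_a-ge_3)=0,\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M.
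\end{gathered}\tag{1}
$$
At the hanging equilibrium $x=0$, $R=I$, $q_i=e_3$, link $i$ carries the tension $\tau_i=g\sum_{a\ge i}m_a$. Put $\kappa_i=\tau_i/l_i$ and $M_{00}=\sum_{a\ge0}m_a$.

### 2.2 Linearization

Fix a horizontal axis. Let $y_i$, $\theta_i$ and $u$ be the components of $x_i$, $q_i$ and $-fRe_3$ along it. Set $p_i=-\tau_i\theta_i$ for $1\le i\le n$, and set $p_0=u$, $p_{n+1}=0$. Linearizing (1) gives
$$
m_i\ddot y_i=p_i-p_{i+1}\quad(0\le i\le n),\qquad p_i=\kappa_i(y_{i-1}-y_i)\quad(1\le i\le n).\tag{2}
$$
The *simplified model* is (2) with input $u$.

As in the flat parametrization [3], put $y_n=1$, replace $d/dt$ by $s$, and solve (2) upward. This defines even polynomials $y_i(s)$ and $p_i(s)$ of degrees $2(n-i)$ and $2(n-i)+2$. The transfer function from $u$ to the payload is $1/p_0(s)$. Hence $p_0(s)$ is a constant multiple of the open-loop characteristic polynomial.

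The zeros of $y_0(s)$ are $\pm\mathrm i$ times the natural frequencies of the chain hanging from a fixed point. The largest of these frequencies is denoted by $\bar\omega$.

## 3. Decay Rates for the Simplified Dynamic Model

### 3.1 Control problem formulation

Let $S$ be a set of at most $k$ links. Consider the controllers
$$
\dot\xi=A_c\xi+B_cw,\qquad u=C_c\xi+D_cw,\qquad w=\big(y_0,\dot y_0,(\theta_i,\dot\theta_i)_{i\in S}\big),\tag{3}
$$
with $\xi\in\mathbb R^r$. The internal states may represent integrators, filters or observers. We take $r$ even, since a decoupled fast state can always be appended. Write
$$
P=(k+1)(r+1),\qquad N=2n+2+r.
$$

Up to a constant factor, the closed-loop characteristic polynomials are exactly
$$
F=d\,p_0+a_0y_0+\sum_{i\in S}a_ip_i,\qquad d\text{ monic of degree }r,\quad \deg a_i\le r+1.\tag{4}
$$
Indeed, the return-difference formula gives (4) with $d=\det(sI-A_c)$. Conversely, every $a_i/d$ can be split into proper functions acting on a measurement and on its measured derivative. The observer canonical form realizes all of these together with $r$ states.

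The *decay rate* is $-\max_j\operatorname{Re}s_j$, where $s_1,\dots,s_N$ are the zeros of $F$. Let $\alpha^*(k,r)$ be its supremum over all sets $S$ and all controllers (3).

### 3.2 A limit for arbitrary links

**Proposition 1.** *Let the masses and lengths be arbitrary, and let the closed loop (2), (3) be asymptotically stable.*

*(i) Its poles satisfy*
$$
\sum_{j=1}^N\arctan\frac{-\operatorname{Re}s_j}{\bar\omega}\le\pi P.\tag{5}
$$
*In particular, if $2P<N$, then*
$$
\alpha^*(k,r)\le\bar\omega\tan\frac{\pi P}{N}.\tag{6}
$$

*(ii) If the variables and the matrices in (3) are complex, the same bounds hold with $P$ replaced by $(k+1)(2r+5)$.*

*Proof.* See Appendix A.1. ∎

Part (i) applies when the two horizontal axes are controlled separately. Part (ii), with the horizontal plane identified with $\mathbb C$, covers gains that couple the axes and commute with rotations about the vertical.

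For $r=0$, the bound is $\bar\omega\tan\frac{\pi(k+1)}{2n+2}$. It is finite for every $k<n$, whereas (4) permits arbitrary poles for $k=n$. The next result shows that the bound is nearly exact.

**Proposition 2.** *For all $1\le k<n$ there are link masses and lengths for which static feedback from the vehicle and the top $k$ links achieves a decay rate larger than*
$$
\bar\omega\tan\frac{\pi(k+\frac12)}{2n+2}.
$$

*Proof.* See Appendix A.2. ∎

### 3.3 The optimal order for a uniform cable

The chain in Proposition 2 is designed for the purpose. Now consider a *uniform cable* of length $L$ and mass $m_c$, carrying a payload of mass $\mu m_c\ge0$:
$$
l_i=\frac Ln,\qquad m_i=\frac{m_c}n\quad(1\le i<n),\qquad m_n=\frac{m_c}n+\mu m_c.
$$
The case $\mu=0$ consists of identical links, as in the numerical example of [1].

**Proposition 3.** *For every $\mu\ge0$ there are $c,P_0>0$, depending only on $\mu$, with the following property. Let $k\ge2$, let $r$ be even, and let $P_0\le P\le n/2$. If $\mu>0$, assume also that $n\ge n_0(P,\mu)$. Then, for the uniform cable and any vehicle mass,*
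$$
c\,P\sqrt{g/L}\ \le\ \alpha^*(k,r)\ \le\ 4\sqrt{1+\mu}\;P\sqrt{g/L}.\tag{7}
$$
*The upper bound needs only $P\le n/2$. The lower bound is achieved by measuring pairs of adjacent links, repeated every $r+2$ links near the top of the cable.*

*Proof.* See Appendix A.3. ∎

## 4. Decay Rates for the Full Quadrotor Model

Let $(f,M)$ be generated by a time-invariant $C^1$ controller that measures $x,\dot x,R,\Omega$ and $(q_i,\omega_i)_{i\in S}$. We say that it has *rate $\alpha$* if the hanging equilibrium is an equilibrium of the closed loop, and every sufficiently small deviation $\delta$ satisfies $\|\delta(t)\|\le\mathrm{const}\cdot e^{-\alpha t}\|\delta(0)\|$.

Let $\Pi=\operatorname{diag}(1,-1,1)$. Reflection in a vertical plane fixes $f$ and acts by
$$
(x,\dot x,q_i,R)\mapsto(\Pi x,\Pi\dot x,\Pi q_i,\Pi R\Pi),\qquad(\Omega,\omega_i,M)\mapsto-(\Pi\Omega,\Pi\omega_i,\Pi M).
$$
The system is *mirror symmetric* if $\Pi J\Pi=J$ and the controller commutes with this reflection. On the internal state, the reflection may act by any linear involution that fixes the equilibrium value.

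**Proposition 4.** *Consider the nonlinear model (1), with $k$ measured links and $r$ even.*

*(i) If a mirror symmetric system with $r$ internal controller states has rate $\alpha>0$, then*
$$
(k+1)(r+5)\ge\frac{2n+r+6}{\pi}\arctan\frac{\alpha}{\bar\omega}.
$$

*(ii) Under the assumptions of Proposition 3, there is a smooth controller with $2r$ internal states and rate $cP\sqrt{g/L}$.*

*Proof.* See Appendix A.4. ∎

Proposition 1 also applies directly to the geometric controller of [1], without integral terms, when only $k$ links have nonzero gains. The set on which its attitude tracking errors vanish is invariant, and there the thrust vector equals the commanded force. No choice of attitude gains can therefore overcome the limit.

## 5. Numerical Example

The example in [1] has five identical links of length $l=0.1$ m. Here $y_0(s)=L_5(-ls^2/g)$, where $L_5$ is the Laguerre polynomial. Its largest zero is $12.6408$, so $\bar\omega\approx35.21$ rad/s. For $r=0$, inequality (6) gives the following upper bounds, rounded upward.

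| Measured links $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Bound on the rate (1/s) | 9.5 | 20.4 | 35.3 | 61.0 | 131.5 | none |

Equality can occur in (6). Take $n=1$, $k=r=0$, $m_1=4m_0$ and
$$
u=-m_0\bar\omega^2y_0-4m_0\bar\omega\,\dot y_0,\qquad\bar\omega=\sqrt{g/l_1}.
$$
Then $F$ is a multiple of $(s+\bar\omega)^4$, and the decay rate is $\bar\omega\tan(\pi/4)$.

## 6. Conclusions

For the link model of [1], the number of measured links and the controller order impose a limit on the decay rate that higher gains cannot remove. For a uniform cable, under the conditions of Proposition 3, the optimal rate is of order $(k+1)(r+1)\sqrt{g/L}$.

These results count all modes of the undamped link model. They do not address damped or continuous cables, or arbitrary asymmetric coupling of the two horizontal axes. The best constants in (7) remain open.

## Appendix

### A.1 Proof for Proposition 1

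**a) Orthogonal polynomials.** Regard $y_i$ and $p_i$ as polynomials in $\lambda=-s^2$. With $\kappa_{n+1}=0$, equation (2) gives, for $1\le i\le n$,
$$
m_i\lambda y_i=\kappa_i(y_i-y_{i-1})+\kappa_{i+1}(y_i-y_{i+1}),\tag{8}
$$
$$
\frac{\lambda p_i}{\kappa_i}=\frac{p_i-p_{i-1}}{m_{i-1}}+\frac{p_i-p_{i+1}}{m_i}.\tag{9}
$$
By (8), the polynomials $\pi_j=(-1)^jy_{n-j}$, $0\le j\le n$, have positive leading coefficients. They are generated by an $n\times n$ Jacobi matrix whose largest eigenvalue is $\bar\omega^2$.

Extend this matrix to an infinite one, using diagonal entries $0$ and off-diagonal entries $\varepsilon>0$. By Favard's theorem, $(\pi_j)$ extends to a full orthogonal sequence for a measure supported in $(-\infty,\bar\omega^2+2\varepsilon]$. Define $y_{n-j}=(-1)^j\pi_j$ also for $j>n$. Then
$$
p_i=\pm\kappa_i(\pi_{n-i}+\pi_{n-i+1})\quad(1\le i\le n),\qquad p_0=p_1-m_0\lambda y_0\in\operatorname{span}\{y_{-1},y_0,y_1\}.\tag{10}
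$$

**b) Rule of signs.** We use Obrechkoff's theorem [9] in the following form, and include its proof.

**Lemma 1.** *Let $(\pi_j)$ have positive leading coefficients and be orthogonal for a positive measure with infinite support in $(-\infty,\Lambda]$. The number of distinct zeros in $(\Lambda,\infty)$ of a nonzero polynomial $\sum c_j\pi_j$ is at most the number of sign changes of $(c_j)$.*

*Proof.* Let $\lambda_0>\Lambda$ be a zero. Rescale by positive factors so that $\pi_j(\lambda_0)=1$ for all $j$. Then $\sum c_j=0$. The polynomials
$$
\pi_j^*=\frac{\pi_{j+1}-\pi_j}{\lambda-\lambda_0}
$$
have positive leading coefficients and are orthogonal for the measure multiplied by $\lambda_0-\lambda$. Moreover,
$$
\sum c_j\pi_j=(\lambda-\lambda_0)\sum c_j^*\pi_j^*,\qquad c_j^*=\sum_{i>j}c_i.
$$
The sequence $(c_j^*)_{j\ge-1}$ begins and ends with zero. Its differences $c_j$ therefore have at least one more sign change than it has. Induction on the number of zeros completes the proof. ∎

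**c) Zeros above the natural frequencies.** Let $r=2b$ and write $F=E(\lambda)+sO(\lambda)$. By (4),
$$
O=\tilde d\,p_0+\tilde a_0y_0+\sum_{i\in S}\tilde a_ip_i,\qquad\deg_\lambda\tilde d\le b-1,\quad\deg_\lambda\tilde a_i\le b,
$$
where $\tilde d=0$ if $b=0$.

By (9), $\tilde a_ip_i$ is a combination of those $p_j$ with $1\le j\le n$ and $|j-i|\le b$, plus $p_0$ times a polynomial of degree at most $b-1$. By (10), all terms containing $p_0$ or $y_0$ lie in the span of $y_{-b},\dots,y_b$. Thus $O$ is a combination of at most $(k+1)(2b+1)=P$ terms, each of the form $\pi_j$ or $\pi_j+\pi_{j+1}$.

Take an alternating subsequence of the coefficients of $O$ in the basis $(\pi_j)$. Assign to each of its entries a term that contributes to it with the same sign. No term is assigned twice, since two adjacent indices in the subsequence carry opposite signs. The coefficients therefore have at most $P-1$ sign changes.

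Now $\operatorname{Im}F(\mathrm i\omega)=\omega O(\omega^2)$, which is not identically zero because $F$ is stable. Lemma 1, with $\varepsilon\to0$, shows that it has at most $P-1$ zeros on each of the half-lines $\pm\omega>\bar\omega$.

For (ii), work in the variable $\omega$, with $s=\mathrm i\omega$. By (2), the sequence
$$
(\phi_0,\dots,\phi_{2n})=(y_n,\ p_n/\omega,\ y_{n-1},\ \dots,\ p_1/\omega,\ y_0)
$$
satisfies $\phi_{j+1}=\phi_{j-1}+c_j\omega\phi_j$ with $c_jc_{j-1}<0$. Up to signs, it is generated by a Jacobi matrix with largest eigenvalue $\bar\omega$, and we extend it as in a).

Each measured link contributes to $\operatorname{Im}F(\mathrm i\omega)$ one $\phi_j$ times a real polynomial of degree at most $r+2$. This involves at most $2r+5$ basis elements. The terms containing $p_0$ and $y_0$ involve only the $\phi_j$ with $|j-2n|\le r+2$. Lemma 1 gives at most $(k+1)(2r+5)-1$ zeros with $\omega>\bar\omega$. Conjugating the coefficients of $F$ gives the same count for $\omega<-\bar\omega$.

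**d) Phase of the closed-loop polynomial.** The phase $\Theta(\omega)=\sum_j\arg(\mathrm i\omega-s_j)$ increases strictly from $-N\pi/2$ to $N\pi/2$. Both limits are multiples of $\pi$, since $N$ is even. Whenever $\Theta$ is a multiple of $\pi$, we have $\operatorname{Im}F(\mathrm i\omega)=0$. By c), $\Theta$ therefore increases by at most $\pi P$ on each half-line $\pm\omega>\bar\omega$.

From a pole with real part $-a$, the segment $[-\mathrm i\bar\omega,\mathrm i\bar\omega]$ subtends an angle of at most $2\arctan(\bar\omega/a)$. That pole contributes at least
$$
\pi-2\arctan(\bar\omega/a)=2\arctan(a/\bar\omega)
$$
to the increase of $\Theta$ on the two half-lines. Summing over the poles proves (5), and (6) follows. The same argument proves (ii). ∎

### A.2 Proof for Proposition 2

**a) Available polynomials.** Fix any continuation of $(y_i)$ to a full orthogonal sequence. For $1\le K\le n$, let $\mathcal W_K$ consist of the real polynomials $E(\lambda)+sO(\lambda)$ with $E,O\in\operatorname{span}\{y_i:i\le K\}$. Equivalently, $E$ and $O$ are orthogonal to all polynomials of degree less than $n-K$.

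The three-term recurrence and (10) give $p_0\in\mathcal W_1$ and the following facts.

- **(W1)** Multiplication by a polynomial of degree at most $2a$ in $s$ maps $\mathcal W_K$ into $\mathcal W_{K+a}$, for $K+a\le n$.
- **(W2)** A nonzero element of $\mathcal W_K$ has degree at least $2(n-K)$ in $s$.
- **(W3)** An element of $\mathcal W_K$ of degree at most $2n+1$ is a combination of $y_0,p_1,\dots,p_K$, with coefficients of degree at most one in $s$.

By subtracting a multiple of $p_0$, we see that every element of $\mathcal W_k$ of degree $2n+2$ is a multiple of a polynomial (4) with $r=0$ and $S=\{1,\dots,k\}$.

**b) Choice of a weight.** Write $(s+1)^{2n+2}=E(\lambda)+sO(\lambda)$. Put $q=n-k$ and
$$
\omega_0=\tan\frac{\pi(q+\frac12)}{2n+2}=\cot\frac{\pi(k+\frac12)}{2n+2}.
$$
The phase at $s=\mathrm i\omega$ is $(2n+2)\arctan\omega$. So $E$ has $q+1$ simple zeros in $(0,\omega_0^2]$, the last at the endpoint, and $O$ alternates strictly in sign at these zeros.

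Let $\mathcal V=\{AE+BO:\deg A,\deg B<q\}$, with $A,B$ real. Suppose an element of $\mathcal V$ is nonnegative on $[0,\omega_0^2]$. Then $B$ alternates weakly at $q+1$ points, so $B=0$. Next, $A$ must vanish at the $q$ interior zeros of $E$, so $A=0$.

Every nonzero element of $\mathcal V$ thus takes both signs. The function $\psi\mapsto\int_0^{\omega_0^2}e^{\psi}d\lambda$ is therefore coercive on $\mathcal V$ and has a minimizer $\psi_0$. By stationarity, $E$ and $O$ are orthogonal to all polynomials of degree less than $q$ for the weight $e^{\psi_0}$.

**c) Recovery of the chain.** Let $y_{n-j}$ be the orthogonal polynomial of degree $j$ for this weight, normalized to equal one at $\lambda=0$. The leading coefficients alternate in sign. Hence the recurrence has the form
$$
\lambda y_i=\beta_i(y_i-y_{i-1})+\gamma_i(y_i-y_{i+1}),
$$
with $\beta_i>0$, $\gamma_n=0$, and $\gamma_i>0$ for $i<n$.

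Set $m_n=1$, and successively define $\kappa_i=m_i\beta_i$ and, for $i\ge2$, $m_{i-1}=\kappa_i/\gamma_{i-1}$. Take $l_i=\tau_i/\kappa_i$ and any $m_0>0$. This chain satisfies (8). It has $\bar\omega<\omega_0$, because the zeros of $y_0$ lie inside the interval of orthogonality.

Since $(s+1)^{2n+2}\in\mathcal W_k$, part a) gives a controller with decay rate $1>\bar\omega/\omega_0$, as required. ∎

### A.3 Proof for Proposition 3

Choose units with $L=g=m_c=1$, and put $h=1/n$. The Rayleigh quotient of (8) gives $\bar\omega^2\le4(1+\mu)n^2$. The upper bound in (7) follows from (6) and from $\tan\vartheta\le4\vartheta/\pi$ on $[0,\pi/4]$.

The lower bound rests on the next lemma, which is proved in a)–e). Throughout, $C$ denotes constants that depend only on $\mu$ and may change from line to line.

**Lemma 2.** *There is $C_0=C_0(\mu)\ge1$ with the following property. Let $\alpha\ge1$ and $n/2\le n'\le n$. If $\mu>0$, let $n$ be sufficiently large in terms of $\alpha$ and $\mu$. Then there are real polynomials $A,B$ of degree at most $C_0\alpha$ such that*
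$$
Ay_{n-n'}+Bp_{n-n'+1}
$$
*has no zero in $H=\{\operatorname{Re}s\ge-\alpha\}$.*

**a) Shift of the spectral parameter.** Count from the payload. Put $t_j=\mu+jh$ and $Y_j=(\eta_j,v_j)=(y_{n-j},\,p_{n-j+1}/s)$ for $j\ge1$, and put $Y_0=(1,\mu s)$. Then
$$
v_j=v_{j-1}+hs\,\eta_{j-1},\qquad\eta_j=\eta_{j-1}+hs\,v_j/t_j.\tag{11}
$$
For every solution of (11), the flux $\Phi_j=\operatorname{Re}(\eta_j\bar v_j)$ satisfies
$$
\Phi_j-\Phi_{j-1}=h\operatorname{Re}s\,\big(|\eta_{j-1}|^2+|v_j|^2/t_j\big).\tag{12}
$$

Let $\zeta_0=4(1+\mu)$. If $\zeta=hs$ has $|\zeta|\ge\zeta_0$, the ratios $w_j=v_j/\eta_j$ satisfy
$$
w_j=\Big(\frac{\zeta}{t_j}+\frac1{\zeta+w_{j-1}}\Big)^{-1},\qquad|w_j|\le\frac13,\qquad|\eta_{j-1}|\le|v_j|\qquad(j\ge1).\tag{13}
$$
This follows by induction, starting from $|\zeta+w_0|=(h+\mu)|s|\ge4$.

Let $\rho=C_1\alpha$, where $C_1=C_1(\mu)\ge10$ is fixed in b). For $|s|\ge\rho$ and complex $|z|\le4\alpha$, consider
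$$
\partial_zY_j=\begin{bmatrix}0&2\\2t_j&-(s+z)^{-1}-2h(s+z)\end{bmatrix}Y_j.\tag{14}
$$
Define $Y_0(s,z)$ by (14), with $t_0=\mu$ and $Y_0(s,0)=Y_0(s)$. Define $Y_j(s,z)$ for $j\ge1$ by (11), with $s+z$ in place of $s$.

Then (14) holds for every $j$. Indeed, if it holds for $j-1$, differentiation of (11) gives
$$
\partial_zv_j=2t_j\eta_{j-1}-\frac{v_j}{s+z},\qquad\partial_z\eta_j=2v_j.\tag{15}
$$
Eliminating $\eta_{j-1}$ by (11) yields (14) for $j$.

Write $Y=(\eta,v)=Y_{n'}$. If $|hs|\le\zeta_0$, the matrix in (14) has norm at most $C$. Gronwall's inequality gives
$$
e^{-C\alpha}|Y(s)|\le|Y(s,z)|\le e^{C\alpha}|Y(s)|.\tag{16}
$$

If $\mu=0$, then $Y_0(s,z)=(1,0)$, so $Y(s,z)=Y(s+z)$. Using (14) for $|hs|\le\zeta_0$, and (13) with (15) otherwise, we obtain
$$
|dY/ds|\le C|Y|\qquad(\mu=0,\ |s|\ge\tfrac12).\tag{17}
$$
Thus, for $\mu=0$, estimate (16) holds without a restriction on $|hs|$.

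**b) Sign of the shifted flux.** Let $s\in H$ and $|s|\ge\rho$. If $\mu>0$, assume also that $|hs|\le\zeta_0$. We claim that
$$
\Phi_{n'}(s,2\alpha)\ge0.\tag{18}
$$
Since $\operatorname{Re}(s+2\alpha)\ge1$, this flux is nondecreasing in $j$ by (12). For $\mu=0$ it starts at zero, and the claim follows.

Let $\mu>0$, and suppose that (18) fails along a sequence with $n\to\infty$ and $\alpha$ fixed. Pass to a subsequence with $hs\to\zeta$. Divide the solution by $\mu s$, so that $Y_0(s,0)=(1/(\mu s),1)$. There are three cases.

*Case 1: $\zeta=0$.* For large $n$, the lower right entry in (14) has modulus at most $2/\rho$. If $C_1\ge\mu^{-1/2}$, then for real $z\in[0,2\alpha]$,
$$
\partial_z\Phi_0\ge|v_0|^2+\mu|\eta_0|^2\ge C^{-1}e^{-Cz},
$$
with $C$ independent of $C_1$. Also, $\Phi_0(s,0)\ge-1/(\mu C_1)$. Fix $C_1$ so large that the increase over $[0,1]$ exceeds $1/(\mu C_1)$. Then $\Phi_0(s,2\alpha)>0$, a contradiction.

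In the other two cases $|s|\to\infty$, so that
$$
Y_0(s,2\alpha)\to Y_\infty=e^{2\alpha\mathsf A}\begin{bmatrix}0\\1\end{bmatrix},\qquad\mathsf A=\begin{bmatrix}0&2\\2\mu&-2\zeta\end{bmatrix}.
$$

*Case 2: $\zeta^2\in[-4\mu,0)$.* The number $\gamma=\sqrt{\zeta^2+4\mu}$ is real, and
$$
Y_\infty=e^{-2\alpha\zeta}\Big(\frac{2\sinh2\alpha\gamma}{\gamma},\ \cosh2\alpha\gamma-\zeta\frac{\sinh2\alpha\gamma}{\gamma}\Big).
$$
As $\zeta$ is imaginary, its flux is $\sinh(4\alpha\gamma)/\gamma>0$, interpreted as $4\alpha$ when $\gamma=0$. This is again a contradiction.

*Case 3: $\zeta^2\notin[-4\mu,0]$.* Uniformly for $j\le\sqrt n$, the transfer matrices of the shifted recurrence converge to
$$
\mathsf T=\begin{bmatrix}1+\zeta^2/\mu&\zeta/\mu\\\zeta&1\end{bmatrix}=\Big(1+\frac{\zeta^2}\mu\Big)I+\frac{\zeta}{2\mu}\mathsf A.
$$
This matrix has determinant one and trace outside $[-2,2]$. Its eigenvalues are $\Lambda^{\pm1}$ with $|\Lambda|>1$.

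The vector $(0,1)$ is not an eigenvector of $\mathsf A$. Hence $Y_\infty$ is not an eigenvector of $\mathsf A$ or of $\mathsf T$, and its expanding coordinate $c_+$ in an eigenbasis of $\mathsf T$ is nonzero. Choose a cone $|c_-|\le\mathrm{const}\cdot|c_+|$ containing $Y_\infty$ in its interior. For large $n$, each of the first $\lfloor\sqrt n\rfloor$ steps preserves this cone and multiplies $|c_+|$ by at least $(1+|\Lambda|)/2$.

It follows that $h|Y_{\lfloor\sqrt n\rfloor}(s,2\alpha)|^2\to\infty$, while $\Phi_0$ stays bounded. By (12), $\Phi_{n'}(s,2\alpha)\to\infty$. This contradiction proves (18).

**c) Truncation of the shift.** For an integer $T\ge1$, define
$$
G(s)=\sum_{i<T}\frac{(2\alpha)^i}{i!}\,\partial_z^i(\eta+v)(s,0).
$$
We show that some $T\le C\alpha$ gives
$$
|G(s)|\ge e^{-C\alpha}|Y(s)|\qquad(s\in H,\ |s|\ge\rho).\tag{19}
$$

First suppose that $\mu=0$ or $|hs|\le\zeta_0$. By (18) and (16),
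$$
|(\eta+v)(s,2\alpha)|\ge|Y(s,2\alpha)|\ge e^{-C\alpha}|Y(s)|.
$$
Cauchy's estimate on $|z|\le4\alpha$ bounds the Taylor remainder by $2^{-T}e^{C\alpha}|Y(s)|$. So (19) holds once $T$ is a sufficiently large multiple of $\alpha$.

Now suppose that $\mu>0$ and $|\zeta|=|hs|\ge\zeta_0$. The map $w_{j-1}\mapsto w_j$ in (13) sends the disc $|w|\le\frac13$ into itself. On this disc its derivative has modulus at most $1/81$, and its derivative with respect to $t_j$ has modulus at most one.

Let $w_*$ be its fixed point for $t_j=t_{n'}$, so that $w_*(\zeta+w_*)=t_{n'}$. For each fixed $i$, the contraction gives $w_{n'-i}-w_*\to0$ as $n\to\infty$, uniformly in $\zeta$ and $n'$. At these indices,
$$
2v_j=(2w_*+o(1))\eta_j,\qquad2t_j\eta_{j-1}=(2w_*+o(1))v_j.
$$

Apply (15) repeatedly, with $\alpha$ and $T$ fixed. The terms containing a power of $1/s$ are $o(|\eta|)$, by (13) and $|s|\ge\zeta_0n$. Therefore
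$$
\frac{G(s)}{\eta(s)}=(1+w_*)\sum_{i<T}\frac{(4\alpha w_*)^i}{i!}+o(1),
$$
uniformly in $s$. The sum has modulus at least $e^{-2\alpha}-2^{-T}e^{4\alpha}$. Since $|Y|\le2|\eta|$, this proves (19) for $T\ge11\alpha$ and large $n$.

Put $X=(\eta,sv)=(y_{n-n'},p_{n-n'+1})$ and $F_0=(s/\rho)^TG$. By (14), the $i$-th derivative in $G$ is a combination of $\eta$ and $v$ whose coefficients contain only the powers $s^{-i},\dots,s^i$. Thus $F_0$ is a combination of the two entries of $X$, with real polynomial coefficients of degree at most $2T$. From (19),
$$
|F_0(s)|\ge e^{-C\alpha}|X(s)|\qquad(s\in H,\ |s|\ge\rho).\tag{20}
$$

**d) Bounds on a disc.** We next show that
$$
e^{-C\alpha}\le|X|\le e^{C\alpha},\qquad|F_0|\le e^{C\alpha}\qquad(|s|\le28\rho).\tag{21}
$$
The polynomial $\eta_j$ is a product of factors $1+s^2/\omega^2$ with $\omega$ real. By (11), its coefficient of $s^2$ is $jh\le1$. Hence $|\eta_j-1|\le e^{1/4}-1<\frac13$ for $|s|\le\frac12$.

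If $\mu>0$, each step of (11) and its inverse have norm at most $e^{Ch|s|}$. If $\mu=0$, the identity $v=hs\sum_{j<n'}\eta_j$ bounds $v$ on $|s|\le\frac12$, and we integrate (17) along rays outside that disc. In both cases, $e^{-C\alpha}\le|Y|\le e^{C\alpha}$ for $|s|\le28\rho$. Together with $|\eta|\ge\frac23$ on $|s|\le\frac12$, this gives the bounds on $X$.

On $|s|=28\rho$, Cauchy's estimate and (16) give $|G|\le e^{C\alpha}$. For $\mu>0$ this uses $28\rho h\le\zeta_0$, which holds for large $n$. The maximum principle for $F_0$ completes the proof of (21).

**e) Removal of the remaining zeros.** Use the variable $\sigma=s/\rho$. Let $Z(\sigma)$ be the real monic polynomial whose zeros are those of $F_0$ in $|\sigma|\le2$, with multiplicity, and let $\nu=\deg Z$.

By (20) and (21), $|F_0|\ge e^{-C\alpha}$ at $\sigma=1$. Jensen's formula on $|\sigma-1|\le6$ then gives $\nu\le C\alpha$.

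The polynomial $F_1=F_0/Z$ has no zero in $H$ or in $|\sigma|\le2$. Since $|Z|\ge1$ on $|\sigma|=28$, we have $|F_1|\le e^{C\alpha}$ inside that circle. Also, $|F_1|\ge e^{-C\alpha}$ at $\sigma=1$. Harnack's inequality for $C\alpha-\log|F_1|$ on $|\sigma|<2$ gives $|F_1|\ge e^{-C\alpha}$ on $|\sigma|\le1$. Combining this with (20),
$$
|X|\le e^{C\alpha}(2+|\sigma|)^\nu|F_1|\qquad\text{on }H.\tag{22}
$$

We use the corona theorem with bounds [11, Ch. VIII]. It states that if a pair $X$ of analytic functions on a disc satisfies $\delta\le|X|\le1$, then some analytic pair $U$ satisfies $U_1X_1+U_2X_2=1$ and $|U|\le C\delta^{-C}$, with $C$ absolute.

By (21), there is therefore an analytic pair $U$ on $|\sigma|<28$ with $U\cdot X=F_1$ and $|U|\le e^{C\alpha}$. Averaging $U(\sigma)$ with $\overline{U(\bar\sigma)}$ makes its Taylor coefficients real. Let $\tilde U$ be its Taylor polynomial of degree less than $T'$. For all $\sigma$,
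$$
|\tilde U\cdot X-F_1|\le e^{C\alpha}(|\sigma|/14)^{T'}\big(|X|+|F_1|\big).\tag{23}
$$
For $|\sigma|\le14$, this follows from Cauchy's estimate on the tail of $U$. For $|\sigma|\ge14$, it follows from Cauchy's estimate on the terms of $\tilde U$.

Divide $Q=(\sigma+4)^{T'+2\nu}$ by $Z$, writing $Q=ZW+V$ with $\deg V<\nu$. The remainder $V$ interpolates $Q$ at points of $|\sigma|\le2$. The divided differences of order $i$ are at most $\binom{T'+2\nu}{i}6^{T'+2\nu-i}$ in modulus, so Newton's formula gives
$$
|V|\le7^{T'+2\nu}(2+|\sigma|)^\nu.\tag{24}
$$
Define
$$
F_2=WF_0+V\,\tilde U\cdot X=QF_1+V(\tilde U\cdot X-F_1).
$$
On $H$ we have $|\sigma+4|\ge\max\{3,|\sigma|\}$. By (22)–(24),
$$
\Big|\frac{F_2}{QF_1}-1\Big|\le e^{C\alpha}\,14^{2\nu}\,2^{-T'}\qquad\text{on }H.
$$
The right side is less than one for some $T'\le C\alpha$. Then $F_2$ has no zero in $H$. It is a combination of the entries of $X$, with real polynomial coefficients of degree at most $2T+T'+2\nu\le C_0\alpha$. This proves Lemma 2.

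**f) Placement of the sensors.** Set $P_0=128C_0$, $c=1/P_0$ and $\alpha=cP\ge1$. Then $D=\lceil C_0\alpha\rceil\le P/64$.

Apply Lemma 2 with $n'=n-D$. By (W1) and (W2), the resulting polynomial $F_2=Ay_D+Bp_{D+1}$ lies in $\mathcal W_{2D+1}$ and has degree between $2(n-2D-1)$ and $2n$.

Let $r=2b$. Multiply $F_2$ by a power of $s+2\alpha$ to obtain a polynomial $F$ of degree $N$. For use in A.4, we also allow degree $N+2$. The exponent is at most $4D+6+2b$, so $F\in\mathcal W_{4D+4+b}$, and $F$ has no zero in $H$.

Put $K=\lfloor k/2\rfloor(r+2)$. Then $K\le P\le n$, and since $k\ge2$,
$$
K-b\ge\lfloor k/2\rfloor(b+2)\ge P/8\ge4D+4.
$$
Hence $F\in\mathcal W_K$. Divide $F$ by $p_0$, and rescale $F$ so that the quotient $d$ is monic. Since $d$ has degree $r$ or $r+2$, we have $dp_0\in\mathcal W_{b+2}\subset\mathcal W_K$. By (W3), the remainder is a combination of $y_0,p_1,\dots,p_K$ with coefficients of degree at most one.

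Split the first $K$ links into blocks of $2b+2$ consecutive links, and measure the middle two links of each block. By (9), every $p_j$ in a block is a combination of the two measured ones, with coefficients of degree at most $b$ in $\lambda$. Therefore
$$
F=dp_0+a_0y_0+\sum_{i\in S}a_ip_i,\qquad|S|\le k,\quad\deg a_i\le r+1.\tag{25}
$$
For $\deg F=N$ this is of the form (4), and the decay rate exceeds $cP$. ∎

### A.4 Proof for Proposition 4

Use $\varphi=\frac12(R-R^T)^\vee$ as a local attitude coordinate. The linearization of (1) consists of
$$
J\ddot\varphi=M,\qquad M_{00}\,e_3\cdot\ddot x=-(f-M_{00}g),
$$
and two copies of (2). Their inputs are $-M_{00}g\varphi_2$ along $e_1$ and $M_{00}g\varphi_1$ along $e_2$.

**a) The limit.** Rate $\alpha$ implies that all eigenvalues of the linearized closed loop have real part at most $-\alpha$. By symmetry, the subspace on which the reflection acts as $-I$ is invariant.

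This subspace consists of the copy of (2) along $e_2$, the variables $\varphi_1,\dot\varphi_1,\varphi_3,\dot\varphi_3$, and at most $r$ controller states. The last two groups form a linear system driven by the measurements $w$, with output $u=M_{00}g\varphi_1$. After appending fast states if necessary, this is a controller (3) of order $r+4$. Inequality (5) proves (i).

**b) The construction.** Take $J^{-1}M$ as the input. In the linearization, each horizontal force then satisfies $\ddot u=\tilde u$ with its own input $\tilde u$, and both $u$ and $\dot u$ are measured.

Use (25) with $\deg F=N+2$. Write $d=s^2d_1+c_1s+c_0$, where $d_1$ is monic of degree $r$. The law
$$
d_1(\partial_t)\tilde u=-c_1\dot u-c_0u-a_0(\partial_t)y_0-\sum_{i\in S}a_i(\partial_t)p_i
$$
can be realized with $r$ states, and its closed-loop polynomial is $F$.

Apply this law on both horizontal axes. Altitude and yaw are double integrators, so proportional-derivative feedback places their poles to the left of $-cP\sqrt{g/L}$. The resulting controller is smooth and has $2r$ states. All eigenvalues of its linearization have real part less than $-cP\sqrt{g/L}$, and Lyapunov's indirect method proves (ii). ∎

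## References

[1] F. A. Goodarzi, D. Lee, and T. Lee, "Geometric control of a quadrotor UAV transporting a payload connected via flexible cable," arXiv:1407.8164, 2014.

[2] T. Lee, M. Leok, and N. H. McClamroch, "Dynamics and control of a chain pendulum on a cart," arXiv:1211.4604, 2012.

[3] P. Kotaru, G. Wu, and K. Sreenath, "Differential-flatness and control of quadrotor(s) with a payload suspended through flexible cable(s)," arXiv:1711.04895, 2017.

[4] D. Stürzer, A. Arnold, and A. Kugi, "Closed-loop stability analysis of a gantry crane with heavy chain and payload," *International Journal of Control*, vol. 91, 2018.

[5] M. Krstic, "The heavy chain PDE: Rapid stabilization by backstepping," arXiv:2609.14947, 2026.

[6] J. Rosenthal and X. A. Wang, "Output feedback pole placement with dynamic compensators," *IEEE Transactions on Automatic Control*, vol. 41, 1996.

[7] D. Henrion and M. L. Overton, "Maximizing the closed loop asymptotic decay rate for the two-mass-spring control problem," arXiv:math/0603681, 2006.

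[8] V. D. Blondel, M. Gürbüzbalaban, A. Megretski, and M. L. Overton, "Explicit solutions for root optimization of a polynomial family with one affine constraint," *IEEE Transactions on Automatic Control*, vol. 57, 2012.

[9] D. K. Dimitrov, "Connection coefficients and zeros of orthogonal polynomials," *Journal of Computational and Applied Mathematics*, vol. 133, pp. 331–340, 2001.

[10] G. Szegő, *Orthogonal Polynomials*, American Mathematical Society, 1939.

[11] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.
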